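# The price of overlap in clustered diversity maximization: negative-type distances and large budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intra-cluster dispersion asks for disjoint subsets of overlapping clusters, each within a budget, with the largest total distance inside the subsets. Zhang and Gionis introduced the problem and gave a greedy algorithm with a ratio of 6. We study how far this ratio can be lowered for distances of negative type, which include Euclidean, cosine and Jaccard distances. For these distances a single cluster admits an approximation scheme, so the difficulty comes from the overlap.

Suppose that every point lies in at most $f$ clusters. Using the recently proved Unique Games Theorem, we show that for $f\ge3$ every ratio below $2-3/f+1/f^2$ is NP-hard to attain, even on the real line. We also give a randomized algorithm with ratio $(2-\frac1{f+1})(1+O(1/\sqrt b))+\varepsilon$, where $b\ge7$ is the smallest binding budget. The algorithm allows a monotone submodular quality function and arbitrarily unequal budgets. Thus, for negative-type distances and sufficiently large budgets, the best ratio is $2-\Theta(1/f)$. With unrestricted overlap it tends to exactly 2 as the budgets grow.

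## 1 Introduction

In the *dispersion problem* we choose a bounded number of points so that the sum of their pairwise distances is large [20]. In general metrics the problem has a 2-approximation [14], which is optimal under standard assumptions [1, 4]. Many distances used in practice, however, are of *negative type*, and for these there is an approximation scheme [9, 10].

Zhang and Gionis [23] extended dispersion to data that form overlapping clusters. In their motivating example, several communities share a vocabulary of hashtags. Each community is to be described by a diverse set of its hashtags, and no hashtag may be used twice. They show that a greedy algorithm that adds pairs has ratio 6, in an analysis that presumes that every budget can be filled. Their experiments on real data use cosine and Jaccard distances, both of negative type.

The hardness of a single cluster says nothing about such inputs. In this paper we ask what the overlap itself costs. We measure it by the largest number $f$ of clusters that contain one point. A budget is *binding* if it is smaller than its cluster, and $b$ denotes the smallest binding budget.

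Our contributions are the following.

- For every $f\ge3$, a ratio below $2-3/f+1/f^2$ is NP-hard to attain, even on the real line with no binding budget (Theorem 4.1). The proof uses the Unique Games Theorem [19].
- For negative-type distances and $b\ge7$, we give an algorithm with ratio $(2-\frac1{f+1})/\kappa+\varepsilon$, where $\kappa=1-1/\sqrt b-4/b$ (Theorem 5.1). Budgets need not be comparable to each other, and it need not be possible to fill them.
- The same ratio holds when a monotone submodular quality function is added to the objective (Theorem 6.1).

In particular, for negative-type distances, $f\ge 3$ and $b\ge25(f+1)^2$, the best ratio lies between $2-3/f$ and $2-1/(2f+2)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. As $b\to\infty$ the two bounds become:

| overlap $f$ | 3 | 5 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| lower bound | 1.11 | 1.44 | 1.71 | 1.970 | 2 |
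| upper bound | 1.75 | 1.84 | 1.91 | 1.991 | 2 |

We do not determine the constant in $\Theta(1/f)$. Our upper bound is weak for small budgets, and it covers neither general metrics nor the additional partition constraint of [23].

Section 2 discusses related work and Section 3 defines the problems. Section 4 proves the lower bound. Sections 5 and 6 present the algorithm without and with a quality function, and Section 7 concludes. Three proofs are placed in the Appendix.

## 2 Related work

Ravi et al. [20] and Hassin et al. [14] studied dispersion in a single collection, and Borodin et al. [4] added a submodular quality function. Cevallos et al. [9, 10] obtained approximation schemes for negative-type distances under one or two matroid constraints. Their objective is the dispersion of a single set. We borrow from [9] the observation that dispersion becomes concave once the size of the set is fixed.

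The closest lower bound is due to Cardinal and Dumeunier [8]. They assign elements to sets so as to maximize the sum of the squared part sizes, and prove that the ratio 2 is NP-hard to improve. This is essentially our problem for the uniform metric without budgets, so the limiting value 2 of our lower bound is theirs. Their result does not bound the overlap. Our reduction uses the pairwise-independence method of Austrin and Mossel [3]. Viswanathan [22] recently derived hardness results for other allocation problems from unique games.

The closest algorithms come from welfare maximization. Abraham et al. [2] give a 2-approximation for valuations that are sums of nonnegative pair weights, which covers our problem when no budget is binding. Budgets turn such a valuation into a maximum of sums. For that class, Feige et al. [12] obtain the ratio 3, given demand oracles. Our main algorithmic task is to respect large budgets while keeping the ratio below 2.

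We resolve conflicts by exponential clocks, a technique from metric labeling and multiway cut [5, 17]. The new ingredient is the way the clock speeds are chosen. They are random, they are coordinated with the budgets, and a condition on single points certifies the guarantee for pairs. We also use dependent rounding [21], the distorted continuous greedy method [7, 13], and a correlation argument from the theory of contention resolution [11].

## 3 Notation and problem definition

We are given a ground set $U$ of $n$ points, a distance $d$, clusters $C_1,\dots,C_m$ that cover $U$, and positive integer budgets $b_1,\dots,b_m$. A *solution* $S=(S_1,\dots,S_m)$ consists of disjoint sets $S_j\subseteq C_j$ with $|S_j|\le b_j$.

Problem ICD is to maximize
$$D(S)=\sum_j d(S_j),\qquad\text{where}\quad d(S_j)=\sum_{\{u,v\}\subseteq S_j}d(u,v).$$
Problem ICDQ is to maximize $Q(S)+\lambda D(S)$. Here $\lambda\ge0$, and $Q$ is a nonnegative monotone submodular function, given by a value oracle and evaluated on $\bigcup_jS_j$. Counting ordered pairs, as in [23], changes none of our ratios. The optimal value is denoted by $\mathrm{OPT}$.

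The overlap $f$ and the smallest binding budget $b$ were defined in Section 1. We put
$$\kappa=1-\frac1{\sqrt b}-\frac4b,$$
which is positive for $b\ge7$. If no budget is binding, then $b=\infty$ and $\kappa=1$.

The distance is of *negative type* if there are Euclidean vectors $\phi_v$ with $d(u,v)=\|\phi_u-\phi_v\|^2$. We do not need the triangle inequality. For $x\in\mathbb R_{\ge0}^U$ write $|x|=\sum_vx_v$ and
$$d(x)=\sum_{\{u,v\}}d(u,v)\,x_ux_v,\qquad V(x)=\min_{\phi}\sum_vx_v\|\phi_v-\phi\|^2 .$$
The minimum is attained at the weighted centroid, which gives
$$d(x)=|x|\,V(x).\tag{3.1}$$
As a minimum of linear functions, $V$ is concave, homogeneous and superadditive. By (3.1) it can be evaluated from the distances alone.

## 4 A lower bound for bounded overlap

**Theorem 4.1.** *For every integer $f\ge3$ and every $\varepsilon>0$, it is NP-hard to approximate ICD within*
$$\Big(2-\frac1f\Big)\Big(1-\frac1f\Big)-\varepsilon$$
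*on instances of overlap at most $f$. This holds for distinct points on the real line and equal, non-binding budgets that exceed any prescribed constant.*

Taking $Q=0$ gives the same bound for ICDQ. We start from a hardness statement for hypergraphs, which the Appendix derives from the Unique Games Theorem.

Consider a vertex set $\Lambda$ of size $N$ and a list $\mathcal E$ of $M$ tuples in $\Lambda^f$. The list is *regular* if each entry of a uniformly random tuple is uniform on $\Lambda$. The *density* of $T\subseteq\Lambda$ is $|T|/N$.

**Lemma 4.1.** *For every $f\ge3$ and $\gamma\in(0,1)$, it is NP-hard to distinguish the following cases for a regular list.*

- *Yes: some set of density $1/(f-1)$ meets at least $(1-\gamma)M$ tuples.*
- *No: for every $\theta$, every set of density $\theta$ contains all entries of at least $(\theta^f-\gamma)M$ tuples.*

In the second case, the tuples cannot be concentrated on few vertices.

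**Lemma 4.2.** *In the No case, assign each tuple to at most one of its entries, and let $n_s$ be the number of tuples assigned to $s$. Then*
$$\sum_sn_s^2\le\frac{M^2}{N}\Big(\frac{f^2}{2f-1}+2f\gamma\Big).$$

*Proof.* Put $g(s)=n_sN/M$. By regularity, $0\le g\le f$. Let $Z=\frac1N\sum_sg(s)^2$. Counting by tuples gives
$$Z=\frac1M\sum_sn_s\,g(s)\le\frac1M\sum_{e\in\mathcal E}\max_{s\in e}g(s).$$
Let $\theta(t)$ be the density of $\{s:g(s)\le t\}$. Applying the No condition to these sets, we get
$$Z\le\int_0^f\big(1-\theta(t)^f\big)\,dt+f\gamma .$$
The integral is the expected maximum of $g$ over $f$ independent uniform vertices. If $g^*$ is the quantile function of $g$, this expectation equals
$$\int_0^1g^*(u)\,fu^{f-1}du\le\frac12\int_0^1\big(g^*(u)^2+f^2u^{2f-2}\big)du=\frac Z2+\frac{f^2}{2(2f-1)}.$$
Hence $Z\le f^2/(2f-1)+2f\gamma$. Finally, $\sum_s n_s^2=ZM^2/N$. ∎

*Proof of Theorem 4.1.* For each tuple $e$ create a point $e^0$ at position 0 and a point $e^1$ at position 1. For each vertex $s$ create the cluster
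$$C_s=\{e^0,e^1: s\text{ is an entry of }e\},$$
with budget $2fM/N\ge|C_s|$. The overlap is at most $f$. By repeating the list we may assume that $M/N$ exceeds any prescribed constant.

A solution that gives cluster $s$ exactly $n_s^0$ points at 0 and $n_s^1$ points at 1 has value $\sum_sn^0_sn^1_s$.

In the Yes case, let $T$ be the promised set. For each tuple that meets $T$, give both of its points to one of its entries in $T$. By the Cauchy–Schwarz inequality, the value is at least
$$\frac{(1-\gamma)^2M^2}{|T|}=\frac{M^2}N(1-\gamma)^2(f-1).$$

In the No case, use $n_s^0n_s^1\le\frac12\big((n_s^0)^2+(n_s^1)^2\big)$ and apply Lemma 4.2 at each of the two positions. Every solution has value at most $\frac{M^2}N\big(\frac{f^2}{2f-1}+2f\gamma\big)$.

As $\gamma\to0$, the ratio of the two bounds tends to $(f-1)(2f-1)/f^2$. To make the points distinct, move each by at most $\gamma/n^2$. This changes every value by at most $\gamma\le\gamma M^2/N$. ∎

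**Remark 4.1.** The hard instances use the fact that budgets are upper bounds, which need not all be met. The definition in [23] allows this, but the greedy analysis does not cover it. For example, take $n$ points at mutual distance 1, and $n/2$ clusters equal to $U$, each with budget $n$. The greedy algorithm may give one pair to each cluster and run out of points. Its value is then $n/2$, while the optimum is $\binom n2$. Remark 5.2 shows that for negative-type distances and large budgets, some scarcity of points is necessary for our lower bound.

## 5 Maximizing dispersion

From now on $d$ is of negative type, and $f\ge2$ is an upper bound on the overlap. We may assume $b_j\le|C_j|$. Put
$$c=\frac{f+1}{2f+1},\qquad\text{so that}\qquad\frac1c=2-\frac1{f+1}.$$

**Theorem 5.1.** *Let $d$ be of negative type and $b\ge7$. For every $\varepsilon>0$, a randomized polynomial-time algorithm finds a solution of ICD with $\mathbb E\,D(S)\ge(\kappa c-\varepsilon)\,\mathrm{OPT}$.*

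**A concave relaxation.** For $1\le s\le b_j$, the variable $a_{js}$ indicates that cluster $j$ receives exactly $s$ points. The vector $x_{js}\in\mathbb R^{C_j}$ indicates which points these are. Let $P$ be the polytope
$$0\le x_{jsv}\le a_{js},\qquad|x_{js}|=s\,a_{js},\qquad\sum_sa_{js}\le1,\qquad\sum_{j,s}x_{jsv}\le1,$$
and let
$$G(x)=\sum_{j,s}s\,V(x_{js}).$$
By (3.1), every solution $S$ gives a point of $P$ with $G=D(S)$. Since $G$ is concave, we can find $x\in P$ with $G(x)\ge(1-\varepsilon)\mathrm{OPT}$ in polynomial time.

Write $x_{jv}=\sum_sx_{jsv}$, and disregard all pairs $(j,v)$ with $x_{jv}=0$. We split $x_{jv}$ into two factors. The factor $z_{jv}$ will be the probability that $j$ competes for $v$, and $y_{jv}$ will determine how strongly it competes.

**Lemma 5.1.** *For each cluster $j$ we can compute $y_{jv},z_{jv}\in(0,1]$ such that $y_{jv}z_{jv}=x_{jv}$, $\ \sum_vz_{jv}\le b_j$, and*
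$$\sum_ss\,V(x_{js})\le\sum_{\{u,v\}}d(u,v)\,z_{ju}z_{jv}\min(y_{ju},y_{jv}).\tag{5.1}$$

*Proof.* If at most $b_j$ points have $x_{jv}>0$, put $\tau=0$. Otherwise choose $\tau\in(0,1]$ with $\sum_v\min(1,x_{jv}/\tau)=b_j$. Such a value exists because $\sum_vx_{jv}\le b_j$. Put $y_{jv}=\max(x_{jv},\tau)$ and $z_{jv}=x_{jv}/y_{jv}$. Only (5.1) needs proof.

Let $H=\{v:x_{jv}>\tau\}$ and $L=\{v:0<x_{jv}\le\tau\}$, and write $x_L=(x_{jv})_{v\in L}$. Then $|H|\le b_j$ and $|x_L|=\tau(b_j-|H|)$. By (3.1), the right side of (5.1) equals
$$\sum_{\{u,v\}\subseteq H}d(u,v)\min(x_{ju},x_{jv})+\sum_{u\in H,\,v\in L}d(u,v)\,x_{jv}+(b_j-|H|)\,V(x_L).\tag{5.2}$$

Consider any $\xi\in[0,1]^{H\cup L}$ with $|\xi|\le b_j$. Taking $\phi=\phi_u$ in the definition of $V$ gives $\sum_{v\in L}d(u,v)\xi_v\ge V(\xi_L)$ for every $u$. Multiply this by $1-\xi_u$ and sum over $u\in H$ to obtain
$$\sum_{u\in H,\,v\in L}d(u,v)\xi_u\xi_v\le\sum_{u\in H,\,v\in L}d(u,v)\xi_v-(|H|-|\xi_H|)\,V(\xi_L).$$
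Adding $d(\xi_H)$ and $d(\xi_L)=|\xi_L|V(\xi_L)$, we get
$$d(\xi)\le d(\xi_H)+\sum_{u\in H,\,v\in L}d(u,v)\xi_v+(b_j-|H|)\,V(\xi_L).$$

Apply this to $\xi^s=x_{js}/a_{js}$ whenever $a_{js}>0$, and sum with weights $a_{js}$. The left side becomes $\sum_ssV(x_{js})$. The right side is at most (5.2), because $\sum_sa_{js}\xi^s_u\xi^s_v\le\min(x_{ju},x_{jv})$ and $V$ is superadditive. ∎

**Proposed method.** Each point $v$ invites a random set $J_v$ of clusters and gives each of them a *share* $p_{jv}$. The invited clusters race for $v$ at speeds proportional to their shares. A cluster uses the same clock in all its races, so it tends to win its points together.

Shares proportional to $y_{jv}$ do not suffice. A cluster with $y_{jv}=1$ and tiny $z_{jv}$ may then get a share of about $1/2$ at every point, and win a given pair with probability only about $1/3$. We therefore judge a share $p$ against a target $t\in(0,1)$ by the score
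$$\alpha_t(p)=\frac{2p}{2t+(1-t)p}.$$
The next lemma shows that an average score of 1 can be given to all clusters at once. Its proof is in the Appendix.

**Lemma 5.2.** *Suppose that at most $f$ clusters have numbers $t_j\in(0,c]$ and $z_j\in(0,1]$ with $\sum_jt_jz_j\le c$. In polynomial time we can sample a set $J$ and positive shares $(p_j)_{j\in J}$ of sum at most 1, such that*

1. *$\Pr[j\in J]=z_j$ for every $j$;*
2. *$\mathbb E[\alpha_{t_j}(p_j)\mid j\in J]\ge1$ for every $j$;*
3. *$\Pr[J\ne\emptyset]\ge\frac1c\sum_jt_jz_j$.*

The lemma applies at every point $v$ with targets $t_{jv}=c\,y_{jv}$, since $\sum_jy_{jv}z_{jv}\le1$.

---

**Algorithm 5.1** (Race)

**Input:** a point $x\in P$. **Output:** a solution $S$.

1. Compute $y$ and $z$ by Lemma 5.1, and set $t_{jv}=c\,y_{jv}$.
2. Independently for each point $v$, sample $J_v$ and $(p_{jv})_{j\in J_v}$ by Lemma 5.2.
3. Independently for each cluster $j$, draw an exponential variable $E_j$ of mean 1.
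4. For each $v$ with $J_v\neq\emptyset$, the *winner* of $v$ is the cluster $j\in J_v$ that minimizes $E_j/p_{jv}$.
5. For each $j$, let $N_j=\{v:j\in J_v\}$. Choose a uniformly random subset $K_j\subseteq N_j$ of size $\min(b_j,|N_j|)$.
6. Return the sets $S_j=\{v\in K_j: j\text{ wins }v\}$.

---

The output is always feasible. We now show that the score condition, which concerns single points, controls pairs.

**Lemma 5.3.** *For distinct $u,v$, conditioned on $u,v\in N_j$, cluster $j$ wins both points with probability at least $\min(t_{ju},t_{jv})$.*

*Proof.* First fix the outcome of Step 2, and give uninvited clusters share 0. Cluster $j$ wins both points if
$$E_i>E_j\max(p_{iu}/p_{ju},\,p_{iv}/p_{jv})\qquad\text{for all }i\ne j.$$
Since the shares at each point sum to at most 1, this event has probability
$$\frac1{1+\sum_{i\ne j}\max(p_{iu}/p_{ju},\,p_{iv}/p_{jv})}\ \ge\ \frac1{1/p_{ju}+1/p_{jv}-1}.$$

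Let $A=\alpha_{t_{ju}}(p_{ju})$ and $B=\alpha_{t_{jv}}(p_{jv})$. Both lie in $(0,2)$. The definition of the score gives $1/p_{ju}-\frac12=t_{ju}(1/A-\frac12)$, and similarly for $v$. With $t=\min(t_{ju},t_{jv})$, the winning probability is therefore at least
$$\frac t{1/A+1/B-1}=\frac{t\,AB}{1-(A-1)(B-1)}\ \ge\ t\,AB\,\big(1+(A-1)(B-1)\big).$$
The last step uses $1/(1-w)\ge1+w$ for $w<1$.

Now average over Step 2, conditioned on $u,v\in N_j$. The variables $A$ and $B$ are independent, so the average is
$$t\,\big(\mathbb EA\cdot\mathbb EB+\mathbb E[A^2-A]\cdot\mathbb E[B^2-B]\big).$$
By Lemma 5.2 we have $\mathbb EA\ge1$, and hence $\mathbb E[A^2-A]\ge(\mathbb EA)^2-\mathbb EA\ge0$. The same holds for $B$. So the average is at least $t$. ∎

**Lemma 5.4.** *Conditioned on one or two given points being in $N_j$, they all lie in $K_j$ with probability at least $\kappa$.*

*Proof.* If $b_j$ is not binding, then $K_j=N_j$. Otherwise, let $X$ count the other points of $N_j$. It is a sum of independent indicators, so its mean and variance are at most $b_j$. Thus
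$$\mathbb E(|N_j|-b_j)^+\le2+\tfrac12\,\mathbb E|X-\mathbb EX|\le2+\tfrac12\sqrt{b_j}.$$
Given $N_j$, each of its points is discarded with probability at most $(|N_j|-b_j)^+/b_j$. By a union bound, the failure probability is at most $4/b_j+1/\sqrt{b_j}\le1-\kappa$. ∎

*Proof of Theorem 5.1.* We have $\Pr[u,v\in N_j]=z_{ju}z_{jv}$. Condition on this event. Whether $j$ wins $u$ and $v$ depends only on the clocks and on the samples at $u$ and $v$. Whether $u,v\in K_j$ depends only on the samples at the other points and on Step 5. The two events are therefore independent, and Lemmas 5.3 and 5.4 give
$$\Pr[u,v\in S_j]\ge\kappa\,c\,z_{ju}z_{jv}\min(y_{ju},y_{jv}).$$
Multiply by $d(u,v)$ and sum over pairs and clusters. By Lemma 5.1, for every $x\in P$,
$$\mathbb E\,D(S)\ge\kappa\,c\,G(x).\tag{5.3}$$
Choosing $x$ with $G(x)\ge(1-\varepsilon)\mathrm{OPT}$ completes the proof. ∎

Our rounding is close to the best possible for this relaxation.

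**Remark 5.1.** If no budget is binding, the worst-case gap of the relaxation is exactly $2-1/f$.

For the upper bound, note that all $z_{jv}$ equal 1. Replace $c$ by $f/(2f-1)$ and use the fixed shares $2t_{jv}/(1+t_{jv})$. They have score 1, and by concavity they sum to at most $2cf/(f+c)=1$. Lemma 5.3 then applies unchanged.

For the lower bound, apply the construction of Theorem 4.1 to the list of all $N^f$ tuples. Lemma 4.2 holds with $\gamma=0$, so $\mathrm{OPT}\le\frac{f^2}{2f-1}M^2/N$. Taking every whole cluster with weight $1/f$ gives $G=(1-o(1))fM^2/N$ as $N\to\infty$.

**Remark 5.2.** If points are abundant, in the sense that $|C_j|\ge\sum_ib_i$ for all $j$, then ICD with negative-type distances and $b\ge7$ has ratio $1/\kappa+\varepsilon$. Indeed, some optimal solution fills every budget, so we may impose $a_{j,b_j}=1$. Then $G(x)=\sum_jd(x_{j,b_j})$. Assign each point $v$ independently to at most one cluster, choosing $j$ with probability $x_{jv}$, and truncate as in Step 5. By the proof of Lemma 5.4, the expected value is at least $\kappa G(x)$.

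## 6 Dispersion with a submodular quality function

Algorithm 5.1 also preserves quality, so only the choice of $x$ has to change.

**Theorem 6.1.** *Let $d$ be of negative type and $b\ge7$, and let $O$ be an optimal solution of ICDQ. For every $\varepsilon>0$, a randomized polynomial-time algorithm finds a solution with*
$$\mathbb E[Q(S)+\lambda D(S)]\ge\kappa\big((1-1/e)\,Q(O)+c\lambda D(O)\big)-\varepsilon\,\mathrm{OPT}.$$
*Since $c\le3/5<1-1/e$, this is at least $(\kappa c-\varepsilon)\,\mathrm{OPT}$.*

For $x\in P$ put $\bar x_v=\sum_jx_{jv}$. Let $F(\bar x)$ be the expected quality of a set that contains each $v$ independently with probability $\bar x_v$.

**Lemma 6.1.** *The output of Algorithm 5.1 satisfies $\mathbb E\,Q(S)\ge\kappa F(\bar x)$.*

*Proof.* Let $W=\{v:J_v\ne\emptyset\}$. Points belong to $W$ independently, and by Lemma 5.2(3) they do so with probabilities at least $\bar x_v$. Hence $\mathbb E\,Q(W)\ge F(\bar x)$.

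Order the points, and let $\Delta_v\ge0$ be the marginal quality of $v$ with respect to the points of $W$ that precede it. Every selected point lies in $W$, so submodularity gives
$$Q(S)\ge Q(\emptyset)+\sum_v\mathbf 1[v\text{ is selected}]\,\Delta_v .$$

Fix $v$. Condition on the clocks and on a sample at $v$ with $J_v\ne\emptyset$, and let $j$ be the winner of $v$. Each other point $w$ is independently in one of three ordered states:
$$w\notin W\quad<\quad w\in W\setminus N_j\quad<\quad w\in N_j .$$
Given these states, $v$ is selected with probability $\min(1,b_j/|N_j|)$. Both this probability and $\Delta_v$ are non-increasing in every state, so by Harris's inequality they are nonnegatively correlated. Lemma 5.4 now gives
$$\mathbb E\big[\mathbf 1[v\text{ is selected}]\,\Delta_v\big]\ge\kappa\Pr[v\in W]\,\mathbb E\Delta_v .$$
Since $\sum_v\Pr[v\in W]\,\mathbb E\Delta_v=\mathbb E\,Q(W)-Q(\emptyset)$, the lemma follows. ∎

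The next lemma adapts Feldman's distorted continuous greedy method [13]. Its proof is in the Appendix.

**Lemma 6.2.** *In randomized polynomial time we can find $x\in P$ with*
$$\mathbb E[F(\bar x)+c\lambda G(x)]\ge(1-1/e)\,Q(O)+c\lambda D(O)-\varepsilon\,\mathrm{OPT}.$$

*Proof of Theorem 6.1.* Run Algorithm 5.1 on the point given by Lemma 6.2, and combine Lemma 6.1 with (5.3). ∎

## 7 Conclusion

For negative-type distances, overlap between clusters turns a problem with an approximation scheme into one with a constant threshold. When budgets are large and each point lies in at most $f$ clusters, that threshold is $2-\Theta(1/f)$, with or without a submodular quality function. The lower bound already holds on the real line.

Our bounds place the coefficient of $1/f$ asymptotically between 1 and 3. By Remark 5.1, improving it on the algorithmic side requires a stronger relaxation. It also remains to determine the threshold for $f=2$, and to remove the loss $\kappa$ when some budgets are small.

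## Appendix A: Proofs

### A.1 Proof for Lemma 4.1

We use two known results.

**Unique games.** An instance is a bipartite graph with sides $A$ and $W$, with a permutation $\pi_e$ of $[K]$ on each edge. A labeling $\sigma$ satisfies the edge $e=(a,w)$ if $\pi_e(\sigma(w))=\sigma(a)$. The Unique Games Theorem, conjectured in [15] and proved in [19], states the following. For every $\delta\in(0,1/2)$ there is a $K$ for which it is NP-hard to distinguish instances in which a $1-\delta$ fraction of the edges can be satisfied from those in which at most a $\delta$ fraction can. We use the standard equivalent form in which the graph is biregular; see [16] and [6, Conjecture 4.10].

**Pairwise independence** ([18]; see [3, Theorem 2.5]). Let $\mu$ be a pairwise independent distribution on a finite set $\Omega^f$, with uniform marginals and full support. Draw $x^1,\dots,x^f\in\Omega^K$ by sampling $(x^1_k,\dots,x^f_k)$ from $\mu$ independently for each $k$. For every $\eta>0$ there are $\tau>0$ and $\ell$, independent of $K$, such that
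$$\Big|\,\mathbb E\prod_{i=1}^fh(x^i)-(\mathbb Eh)^f\Big|\le\eta\tag{A.1}$$
for every $h:\Omega^K\to[0,1]$ whose low-degree influences $\mathrm{Inf}_k^{\le\ell}(h)$ are all below $\tau$. These influences are convex in $h$. For $[0,1]$-valued $h$, each is at most 1 and their sum is at most $\ell$.

**The distribution.** Put $q=f-1$ and $\Omega=\{0,\dots,q-1\}$. Define $\mu_0$ as follows. With probability $1/q^2$, all $f$ symbols are 0. Otherwise one uniformly chosen symbol is 0, and the others are independent uniform nonzero symbols. When $q$ is a prime power, this is the familiar zero pattern of a two-dimensional extended Reed–Solomon code.

A given symbol is 0 with probability
$$\frac1{q^2}+\frac{1-1/q^2}{q+1}=\frac1q,$$
and two given symbols are both 0 with probability $1/q^2$. So $\mu_0$ is pairwise independent with uniform marginals, and every tuple in its support contains a 0.

Fix a rational $\eta\in(0,\gamma/2]$. Let $\mu$ sample from $\mu_0$ with probability $1-\eta$, and uniformly from $\Omega^f$ otherwise. Take $\tau$ and $\ell$ from (A.1), and choose $\delta\le\min\big(\eta/f,\ \eta\tau^2/(4\ell)\big)$.

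**The list.** Let $\Lambda=W\times\Omega^K$. Choose a uniform $a\in A$, and then $f$ independent uniform edges $e_i=(a,w_i)$ at $a$. Draw $x^1,\dots,x^f$ as above, and output the tuple with entries
$$(w_i,\ x^i\circ\pi_{e_i}),\qquad\text{where }(x\circ\pi)_k=x_{\pi(k)}.$$
By biregularity each entry is uniform on $\Lambda$. Since $f$, $K$ and $\eta$ are constants, a list of polynomial length realizes this distribution exactly.

**Yes case.** Let $\sigma$ satisfy a $1-\delta$ fraction of the edges. The set $T=\{(w,x):x_{\sigma(w)}=0\}$ has density $1/q$. With probability at least $1-f\delta$, all $f$ chosen edges are satisfied. In that event the $i$-th entry lies in $T$ exactly when $x^i_{\sigma(a)}=0$. So $T$ meets the tuple with probability at least $1-f\delta-\eta\ge1-\gamma$.

**No case.** Let $T$ have density $\theta$. Put
$$h_w(x)=\mathbf 1[(w,x)\in T],\qquad h_a(x)=\mathbb E_{e=(a,w)}\,h_w(x\circ\pi_e).$$
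The fraction of tuples contained in $T$ is $\mathbb E_a\mathbb E\prod_ih_a(x^i)$.

Let $\beta$ be the fraction of vertices $a$ with $\mathrm{Inf}^{\le\ell}_k(h_a)\ge\tau$ for some $k$, and label each such vertex by such a $k$. By convexity, at least a $\tau/2$ fraction of its edges $e=(a,w)$ satisfy $\mathrm{Inf}^{\le\ell}_{\pi_e^{-1}(k)}(h_w)\ge\tau/2$.

Each $h_w$ has at most $2\ell/\tau$ coordinates with influence at least $\tau/2$. Label $w$ by a random one of them, and label all remaining vertices arbitrarily. In expectation, this labeling satisfies at least a $\beta\tau^2/(4\ell)$ fraction of the edges. Hence $\beta\le4\ell\delta/\tau^2\le\eta$.

Inequality (A.1) applies to all other vertices $a$. By Jensen's inequality, the fraction of tuples contained in $T$ is at least
$$\mathbb E_a(\mathbb Eh_a)^f-\eta-\beta\ge\theta^f-\gamma.\qquad∎$$

### A.2 Proof for Lemma 5.2

**Reduction to one fractional coordinate.** While two coordinates $z_i,z_j$ lie strictly between 0 and 1, move along the direction $(1/t_i,-1/t_j)$ or its opposite, until one of them reaches 0 or 1. Choose between the two moves with the probabilities that make the expected change zero.

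This process preserves $\sum_jt_jz_j$ and the expectation of each $z_j$. Write property 2 as $\mathbb E[\alpha_{t_j}(p_j)\mathbf 1[j\in J]]\ge z_j$. All three properties are then linear in $z$, so it suffices to prove them for the final vector.

Delete the clusters with $z_j=0$. If none remain, take $J=\emptyset$. Otherwise there is one *special* cluster, with parameters $t$ and $z\in(0,1]$, and a set $I$ of at most $k=f-1$ other clusters, all with $z_i=1$.

**The shares.** Put $r(t)=2t/(1+t)$, so that $\alpha_t(r(t))=1$. Write $r=r(t)<1$ for the special cluster, and let $R=\sum_{i\in I}r(t_i)$.

Always invite all of $I$. With probability $z$, also invite the special cluster and give it the share $r$. Let $Y\in\{1-r,1\}$ be the total share that remains, and give each $i\in I$ the share
$$p_i=r(t_i)\,Y/R.$$

Property 1 is immediate, and so is property 2 for the special cluster. If $I=\emptyset$, then $\Pr[J\ne\emptyset]=z\ge tz/c$, and we are done. Otherwise $J$ is never empty, which gives property 3. It remains to prove property 2 for $i\in I$.

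With $w=Y/R$, direct substitution gives
$$\alpha_{t_i}(p_i)-1=\frac{(1+t_i)(w-1)}{w+1-t_i(w-1)}\ \ge\ (1+t_i)\,\frac{w-1}{w+1}.$$
The inequality holds for either sign of $w-1$. So it suffices to show that
$$\mathbb E\,\frac{Y-R}{Y+R}=\frac{1-R}{1+R}-\frac{2zrR}{(1+R)(1+R-r)}$$
is nonnegative. Substituting $r=2t/(1+t)$ and clearing denominators, this condition becomes
$$4R\,tz+t(1-R)^2\le1-R^2.\tag{A.2}$$

**Proof of (A.2).** Let $a=\sum_{i\in I}t_i\le c-tz$, and note that $c=(k+2)/(2k+3)$. Since $r(\cdot)$ is concave and $r(0)=0$, we have $R\le2ka/(k+a)$. As $a\le c<k/(2k-1)$, this gives $R<1$. It also gives $a\ge kR/(2k-R)$.

Using $tz\le c-a$ and $t\le c$, the left side of (A.2) is at most
$$c(1+R)^2-\frac{4kR^2}{2k-R}=c(1+R)^2-2R^2-\frac{2R^3}{2k-R}.$$
Since $2c=1+1/(2k+3)$, it suffices to prove
$$\frac{(1+R)^2}{2k+3}\le(1-R)^2+\frac{4R^3}{2k-R}.\tag{A.3}$$

Write $2k+3=(3+R)+(2k-R)$. By the Cauchy–Schwarz inequality, $2k+3$ times the right side of (A.3) is at least
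$$\big((1-R)\sqrt{3+R}+2R^{3/2}\big)^2.$$
Now $\sqrt{3+R}\ge(3+R)/2$, and with $\rho=\sqrt R\in[0,1]$ we have
$$\frac{(1-R)(3+R)}2+2R^{3/2}-(1+R)=\frac{1-(2\rho-\rho^2)^2}2\ge0.$$
This proves (A.3), and with it the lemma. ∎

### A.3 Proof for Lemma 6.2

Let $T=\lceil4n^2/\varepsilon\rceil$ and $\omega_k=(1-1/T)^{T-k}$. Start from $x^0=0$. In step $k=0,\dots,T-1$, choose $w^k\in P$ that maximizes the concave function
$$\omega_{k+1}\langle\nabla F(\bar x^k),\bar w\rangle+c\lambda G(w)$$
up to an additive error of $\varepsilon\,\mathrm{OPT}/4$. Set $x^{k+1}=x^k+w^k/T$.

Every single point is a feasible solution, and so is every pair inside a cluster. Thus all values $Q(\{v\})$, and all values $\lambda d(u,v)$ inside clusters, are at most $\mathrm{OPT}$. The required accuracy is therefore reached in polynomial time, by sampling the gradient as in [7] and applying convex programming. We take enough samples that all steps succeed with probability at least $1-\varepsilon/2$.

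Suppose that they do. Let $o\in P$ represent $O$. Monotonicity and submodularity give $\langle\nabla F(\bar x),\bar o\rangle\ge Q(O)-F(\bar x)$. The second derivatives of $F$ are at most $\mathrm{OPT}$ in absolute value. Since $\omega_k=(1-1/T)\,\omega_{k+1}$, we obtain
$$
\begin{aligned}
&\omega_{k+1}F(\bar x^{k+1})-\omega_kF(\bar x^k)+\frac{c\lambda}TG(w^k)\\
&\qquad\ge\frac1T\Big(\omega_{k+1}\big(F(\bar x^k)+\langle\nabla F(\bar x^k),\bar w^k\rangle\big)+c\lambda G(w^k)\Big)-\frac{n^2}{T^2}\mathrm{OPT}\\
&\qquad\ge\frac1T\Big(\omega_{k+1}Q(O)+c\lambda D(O)-\frac\varepsilon2\,\mathrm{OPT}\Big).
\end{aligned}
$$

The final point $x=x^T$ is the average of the points $w^k$. So it lies in $P$, and $G(x)\ge\frac1T\sum_kG(w^k)$ by concavity. Sum the displayed inequality over $k$, and use $\frac1T\sum_k\omega_{k+1}=1-(1-1/T)^T\ge1-1/e$. This gives
$$F(\bar x)+c\lambda G(x)\ge(1-1/e)\,Q(O)+c\lambda D(O)-\frac\varepsilon2\,\mathrm{OPT}.$$
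The left side is always nonnegative, so the failure event costs at most another $\varepsilon\,\mathrm{OPT}/2$ in expectation. ∎
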